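\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\RR{\mathbb R}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\gO{\Omega}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cK{\mathcal K}
\def\eps{\varepsilon}
\def\hU{\widehat U}

\begin{document}

\title{A sharp threshold in the quadratic pseudo-Boolean description of Boole's union bounding problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boros and Lee proved that the nonnegative quadratic pseudo-Boolean functions in $n$ variables describe the cone of a natural aggregation of Hailperin's model. These functions thus yield the best possible bounds for the probability of the union of $n$ events. We show that functions in $n-1$ variables suffice, and we identify those that define facets. We then show that the quality of the bounds collapses at $n-2$ variables. With all valid inequalities in $n-2$ variables included, both the lower and the upper bound can be wrong by a factor of $(1+o(1))n/4$. This factor is tight, and it is asymptotically the same as that of the binomial moment bounds. We also prove that the model of Yang, Alajaji, and Takahara is exact if and only if $n\leq 6$.
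\end{abstract}

\section{Introduction}

Boole \cite{Boole} asked what can be said about the probability of a union of $n$ events from partial information. We consider the standard case, in which the probabilities of the events and of all pairwise intersections are given. The best possible bounds are the optima of a linear program of exponential size, due to Hailperin \cite{Hailperin}. Kaski, Mannila, and Mohapatra \cite{KMM} recently proved that computing such optima is NP-hard, even for inputs known to be feasible. Efficiently computable bounds are reviewed in \cite{BSTV}.

Many of those bounds are obtained by aggregating the variables of Hailperin's model. An aggregation maps the positive orthant onto a cone, and every valid inequality of this cone can be added to the aggregated model. The coarsest example is the binomial moment problem. A finer one is due to Pr\'ekopa and Gao \cite{PG}, and its cone was described by Qiu, Ahmed, and Dey \cite{QAD}. Yang, Alajaji, and Takahara \cite{YAT} proposed an aggregation of dimension $O(n^3)$. The main theorem of Boros and Lee \cite{BL} describes its cone by the nonnegative quadratic pseudo-Boolean functions (QPBFs) in $n$ variables, and the resulting model is exact. The model of \cite{YAT} uses the functions in at most three variables, and \cite{BL} obtains better bounds by adding functions in four variables. This raises two questions. How many variables are needed for exactness, and how good are the bounds if only $d$ variables are allowed?

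We answer both questions for large $n$. In Section \ref{s-binomial} we recall that the binomial moment bounds are within a factor of $(n+1)^2/(4n)$ of the best possible ones. In Section \ref{s-enough} we strengthen the theorem of \cite{BL}: the functions of any fixed $n-1$ variables suffice, and the facets correspond one-to-one to the neighbors of explicit extremal functions. This part is short. It treats a cardinality constraint as a face, an idea present in \cite{BL} and familiar from the equipartition polytope \cite{CRS}.

Our main result, in Section \ref{s-gap}, is that $n-2$ variables give asymptotically no better guarantee than the two binomial moments. There are inputs for which the union has probability $1-o(1)$ in every realization, while all inequalities in $n-2$ variables together prove only the lower bound $(4+o(1))/n$. The analogous statement holds for upper bounds. Both remain true after adding all valid inequalities that are symmetric in some two events, and all valid products of two affine functions. Thus the worst-case ratio is $(1+o(1))n/4$ for every $2\leq d\leq n-2$, and it drops to $1$ at $d=n-1$. The result is unconditional. It concerns models of exponential size, about which NP-hardness gives no information.

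In the appendix we determine for which $n$ the model of \cite{YAT} is exact. This settles a conjecture made there and corrects a numerical claim in \cite{BL}.

\section{Notation and terminology}

Let $n\geq 3$, $V=\{1,\dots,n\}$, $\gO=2^V\setminus\{\emptyset\}$, and $\gO^k=\{S\subseteq V: |S|=k\}$. For $Q\in\gO^1\cup\gO^2$, the input $p_Q$ is the probability that all events indexed by $Q$ occur. An input is \emph{feasible} if some events realize it. Hailperin's model $H$ is
\begin{equation}\label{e-H}
\max/\min\ \sum_{S\in\gO}x_S\quad\text{s.t.}\quad
\sum_{S\supseteq Q}x_S=p_Q\ \ (Q\in\gO^1\cup\gO^2),\quad \bx\in\RR^\gO_+ .
\end{equation}
For a vector $\bx\in\RR^\gO$ of arbitrary signs, we call the left hand sides of these equations its \emph{moments}. For a function $g$ on sets we write $\bx(g)=\sum_S x_Sg(S)$, so the objective is $\bx(1)$. The unit vector of a set $S$ is $\delta_S$.

A QPBF is a function $g=\sum_{|Q|\leq 2}g_Q\prod_{i\in Q}Z_i$ of binary variables $Z_i$, $i\in V$. We write $g_{ij}$ for $g_{\{i,j\}}$, and $g(S)$ for the value at the characteristic vector of $S$. If $g(\emptyset)=0$, then $\bx(g)$ depends only on the moments of $\bx$.

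The aggregation $\by=L(\bx)$ of \cite{YAT}, denoted by $L_{\mathcal E^2}$ in \cite{BL}, is
\[
y^1_{\{i\}}=x_{\{i\}}\quad(i\in V),\qquad
y^k_Q=\sum_{S\in\gO^k,\ S\supseteq Q}x_S\quad (Q\in\gO^2,\ 2\leq k\leq n).
\]
For $k\geq2$, every vector $\by^k\in\RR^{\gO^2}$ is extended to the sets $Q$ with $|Q|\leq 1$ by
\begin{equation}\label{e-rel}
(k-1)y^k_{\{i\}}=\sum_{j\neq i}y^k_{\{i,j\}}\quad(i\in V),\qquad
ky^k_\emptyset=\sum_{i\in V}y^k_{\{i\}} .
\end{equation}
We put $\langle g,\by^k\rangle=\sum_{|Q|\leq2}g_Qy^k_Q$. If $\by=L(\bx)$, this equals $\sum_{S\in\gO^k}x_Sg(S)$. We have
\[
L(\RR^\gO_+)=\RR^n_+\times\cC_2\times\dots\times\cC_n,
\]
where $\cC_k$ is generated by the vectors $([Q\subseteq S])_Q$, $S\in\gO^k$, and $[\,\cdot\,]$ denotes the truth value. A closed cone $U\supseteq L(\RR^\gO_+)$ defines the model
\begin{equation}\label{e-model}
\max/\min\ \sum_{i\in V}y^1_{\{i\}}+\sum_{k=2}^ny^k_\emptyset\quad\text{s.t.}\quad
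\sum_{k\geq|Q|}y^k_Q=p_Q\ \ (Q\in\gO^1\cup\gO^2),\quad \by\in U .
\end{equation}
We denote the minima of \eqref{e-H} and \eqref{e-model} by $LB(H)$ and $LB(U)$. The maxima, truncated at $1$, are $UB(H)$ and $UB(U)$. We consider two kinds of cones.
\begin{itemize}
\item The cone $U_d$ is given by $\by^1\geq 0$ and $\langle g,\by^k\rangle\geq0$, for all $k\geq2$ and all nonnegative QPBFs $g$ that depend on at most $d$ variables. The theorem of \cite{BL} states that $L(\RR^\gO_+)=U_n$. The model of \cite{YAT} is that of $U_3$, and the model $QPB^-$ of \cite{BL} lies between those of $U_3$ and $U_4$.
\item We call a QPBF \emph{simple} if it is invariant under the exchange of some two variables, or if it is a product of two affine functions. The cone $\hU$ is given by $\by^1\geq 0$ and $\langle g,\by^k\rangle\geq0$, for all $k\geq 2$ and all simple $g$ that are nonnegative on $\gO^k$. In particular, $\hU$ includes the positive semidefiniteness constraints, which come from squares.
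\end{itemize}
A function that omits two variables is simple. Hence
\[
L(\RR^\gO_+)\subseteq\hU\subseteq U_{n-2}\subseteq\dots\subseteq U_2 .
\]

\section{The Binomial Moment Problem}\label{s-binomial}

The binomial moment problem optimizes $\sum_{k=1}^n m_k$ over the nonnegative solutions of
\begin{equation}\label{e-bin}
\sum_{k=1}^nkm_k=\sum_{Q\in\gO^1}p_Q,\qquad \sum_{k=1}^n\binom k2m_k=\sum_{Q\in\gO^2}p_Q .
\end{equation}
It is a relaxation of the model of $U_2$: take $m_1=\sum_iy^1_{\{i\}}$ and $m_k=y^k_\emptyset$ for $k\geq 2$. The following known estimate is the quadratic case of the polynomial argument of Linial and Nisan \cite{LN}. It will be our benchmark.

\begin{lemma}\label{l-LN}
The objective values of two nonnegative solutions of \eqref{e-bin} differ by a factor of at most $(n+1)^2/(4n)$.
\end{lemma}

\begin{proof}
The equations determine $\sum_k m_k\,k(n+1-k)/n$, and for $1\leq k\leq n$ we have $1\leq k(n+1-k)/n\leq (n+1)^2/(4n)$.
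\end{proof}

\section{Functions in $n-1$ Variables}\label{s-enough}

The nonnegative QPBFs in $Z_1,\dots,Z_{n-1}$ form a pointed polyhedral cone. Let $\mathcal G_{n-1}$ contain one function from each of its extreme rays. Two members are \emph{neighbors} if they span a two-dimensional face. For $2\leq k\leq n$ put
\begin{equation}\label{e-Ek}
E_k=\binom{Z_1+\dots+Z_{n-1}-k+1}{2}=\binom k2-(k-1)\sum_{i<n}Z_i+\sum_{i<j<n}Z_iZ_j .
\end{equation}

\begin{theorem}\label{t-enough}
For $2\leq k\leq n$ we have
\[
\cC_k=\{\by^k:\ \langle g,\by^k\rangle\geq0\ \text{ for all } g\in\mathcal G_{n-1}\}.
\]
Consequently $L(\RR^\gO_+)=U_{n-1}$, and the model of $U_{n-1}$ is equivalent to $H$. For $2\leq k\leq n-2$ the function $E_k$ is extremal, and its neighbors in $\mathcal G_{n-1}$ define the facets of $\cC_k$, each facet exactly once.
\end{theorem}

\begin{proof}
Let $\varphi$ delete the coordinates $Q\ni n$ of the extended vector $\by^k$. This map is injective, because \eqref{e-rel} recovers $y^k_{\{n\}}$ and all $y^k_{\{i,n\}}$. The same equations give
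\[
\sum_{i<n}y^k_{\{i\}}=ky^k_\emptyset-y^k_{\{n\}},\qquad
\sum_{i<j<n}y^k_{\{i,j\}}=\binom k2y^k_\emptyset-(k-1)y^k_{\{n\}},
\]
so $\langle E_k,\by^k\rangle=0$ for every $\by^k$.

Let $\mathcal M$ be the cone generated by the vectors $([Q\subseteq R])_Q$, where $R$ and $Q$ are subsets of $V\setminus\{n\}$ and $|Q|\leq2$. It has full dimension $\binom n2+1$, and by duality its facets are defined by the members of $\mathcal G_{n-1}$. Its face defined by $E_k$ is generated by the sets $R$ of size $k-1$ or $k$. These are exactly the sets $S\setminus\{n\}$ with $S\in\gO^k$, so this face is $\varphi(\cC_k)$. Hence $\by^k\in\cC_k$ if and only if $\varphi(\by^k)\in\mathcal M$, which is the claimed description.

Now let $2\leq k\leq n-2$. Suppose that $\sum_{\{i,j\}\subseteq S}g_{ij}=0$ for all $S\in\gO^k$. For $i\neq j$, the $n-2$ numbers $g_{il}-g_{jl}$ then sum to zero over every $k-1$ indices $l$, so they all vanish. Thus the $g_{ij}$ are equal, and hence zero. This shows $\dim\cC_k=\binom n2$, so $\varphi(\cC_k)$ is a facet of $\mathcal M$. Each facet of $\varphi(\cC_k)$ is its intersection with exactly one other facet of $\mathcal M$. By duality, the facets that occur in this way belong to the neighbors of $E_k$.
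\end{proof}

\section{Functions in $n-2$ Variables}\label{s-gap}

In this section $n$ is large, all implied constants are absolute, and
\[
s=\lfloor n^{1/5}\rfloor,\qquad K=2s+1,\qquad \eta=2^{-s},\qquad \eps=2^{-K}=\eta^2/2 .
\]
Thus $n^{O(1)}\eta\to0$ and $n^{O(1)}\eps/\eta\to 0$. We also fix the three set sizes
\[
\cK=\{\lfloor n/2\rfloor,\ \lfloor n/2\rfloor+1,\ \lfloor n/2\rfloor+2\}.
\]

We shall construct inputs at which a perturbation of size $\eps$ changes the optimum of $H$ by a factor of about $n/4$. This sensitivity is caused by one function $F$, which is far from every simple function. As a result, the model of $\hU$ can absorb the perturbation.

\subsection*{The function $F$}

We start with a weighted set system that just fails to be a fractional partition. Repeated halving is a standard source of such small numbers; see \cite{AV} for much stronger results on ill-conditioned $0/1$ matrices.

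\begin{lemma}\label{l-chain}
There are a set $P$ of $3K$ points, a further point $0$, and a family $\cF$ of $3K$ distinct nonempty subsets of $P\cup\{0\}$, with weights in $[1/4,3/4]$, such that the following hold.
\begin{enumerate}
\item[(i)] Every point of $P$ is covered with total weight $1$, and the point $0$ with total weight $1-\eps$.
\item[(ii)] The $P\times\cF$ incidence matrix $M$ is invertible, and $\|M^{-1}\mathbf r\|_\infty\leq4\|\mathbf r\|_\infty$ for all $\mathbf r$.
\item[(iii)] Every member of $\cF$ has at most three points in $P$. One member $Y$ consists of $0$ and two other points. Each point of $Y$ lies in exactly one further member, and these three members are different.
\item[(iv)] There is a rational vector $\theta$ on $P\cup\{0\}$ with $\theta_0=1$, $\|\theta\|_1\leq9$ and $\sum_b\theta_b=\eps$, which sums to zero on every member of $\cF$.
\end{enumerate}
\end{lemma}

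\begin{proof}
The members are $X_j,X'_j,Y_j$ for $1\leq j\leq K$. For each $j$ there are three points. The first lies in $X_j$ and $Y_j$. The second lies in $X'_j$ and $Y_j$. The third lies in $X_j$, $X'_j$ and, if $j>1$, in $X_{j-1}$. The point $0$ lies in $Y=Y_K$ and $X_{K-1}$. This gives (iii).

With the convention $\lambda(X_0)=0$, the system $M\lambda=\mathbf r$ reads
\begin{gather*}
\lambda(X_j)+\lambda(Y_j)=r_j,\qquad \lambda(X'_j)+\lambda(Y_j)=r'_j,\\
\lambda(X_j)+\lambda(X'_j)+\lambda(X_{j-1})=r''_j .
\end{gather*}
Thus $2\lambda(X_j)=r_j-r'_j+r''_j-\lambda(X_{j-1})$, and symmetrically for $X'_j$. By induction, $|\lambda(X_j)|$ and $|\lambda(X'_j)|$ are at most $3\|\mathbf r\|_\infty$, and (ii) follows.

Take as weights $w=M^{-1}\mathbf 1$, that is,
\[
w(X_j)=w(X'_j)=\tfrac13\bigl(1-(-\tfrac12)^j\bigr),\qquad w(Y_j)=1-w(X_j).
\]
The point $0$ is covered with weight $1-w(X_K)+w(X_{K-1})=1+(-1/2)^K=1-\eps$. This proves (i).

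For (iv), put $\theta_0=1$, and on $P$ let $-\theta$ be the sum of the two rows of $M^{-1}$ indexed by $Y_K$ and $X_{K-1}$. Then $\theta$ sums to zero on every member, and $\|\theta\|_1\leq9$ by (ii). Adding these zero sums with the weights $w$ gives $\sum_b\theta_b-\eps\theta_0=0$.
\end{proof}

Take disjoint sets $A,B,C$, not containing $0$, with $|A|=|C|=s$ and $B\supset P$. Their elements are called \emph{hubs}. Fix $u\in A$ and $v\in C$. We define a family $I$ of distinct \emph{boxes} in $A\times(B\cup\{0\})\times C$, with weights $w_i\in[1/4,1]$.
\begin{itemize}
\item The \emph{big} box is $*=A\times Y\times C$, with weight $w_*=w(Y)$.
\item The \emph{chain} boxes are $\{u\}\times X\times\{v\}$ for $X\in\cF\setminus\{Y\}$, with weight $w(X)$.
\item The \emph{filler} boxes are $\{u\}\times X\times\{v\}$, with weight $1$, where $X$ runs through a partition of $B\setminus P$ into $q$ nonempty classes.
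\item The \emph{ordinary} boxes are the single points $(a,b,c)\in A\times(B\setminus Y)\times C$ with $(a,c)\neq(u,v)$, with weight $w_*$.
\end{itemize}
The total number of hubs and boxes is $s^2|B|-2(s^2-1)+2s+3K+q$. We choose $|B|$ and $1\leq q\leq s^2$ so that it equals $n$. Then $|B|\sim n/s^2\sim s^3$, so the partition exists. From now on
\[
V=A\cup B\cup C\cup I .
\]

A set $S\subseteq V$ is \emph{regular} if it has at most one element in each of $A$, $B$, $C$. Its \emph{state} $\xi=(a,b,c)$ lists these elements, with $0$ for a missing one. For a box $i$, let $\alpha_i,\beta_i,\gamma_i$ indicate whether $a$, $b$, $c$ lie in its first, middle and last side, respectively. We regard these as affine functions of the hub variables, expressing the condition $b=0$ by $\zeta=1-\sum_{e\in B}Z_e$. Lemma \ref{l-chain}(i) and the choice of the weights give, at every state,
\begin{equation}\label{e-cover}
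\sum_{i\in I}w_i\alpha_i\beta_i\gamma_i=F_0-\eps Z_uZ_v\zeta,
\quad\text{where}\quad F_0=w_*\alpha_*\gamma_*+(1-w_*)Z_uZ_v .
\end{equation}
We replace each cubic term by a quadratic function with one auxiliary variable, a device from \cite{KZ,FD}. Define
\[
\ell_i=\alpha_i+\beta_i-\gamma_i,\qquad
H_i=Z_i\ell_i+\gamma_i(1-\alpha_i-\beta_i),\qquad
F=F_0+\sum_{i\in I}w_iH_i .
\]
Then $F$ is a QPBF with $F(\emptyset)=0$. On regular sets we have $\gamma_i(1-\alpha_i)(1-\beta_i)=\max\{0,-\ell_i\}$, so \eqref{e-cover} gives
\begin{equation}\label{e-F}
F=\eps Z_uZ_v\zeta+\sum_{i\in I}w_i\bigl(Z_i\ell_i+\max\{0,-\ell_i\}\bigr).
\end{equation}
Each bracket is $0$ or $1$. A regular set is \emph{tight} if all brackets vanish. Equivalently, it contains every box with $\ell_i<0$ and no box with $\ell_i>0$. On tight sets $H_i=-\alpha_i\beta_i\gamma_i$.

A box $i$ is \emph{free} at a state $\xi$ if $\ell_i(\xi)=0$. An ordinary box \emph{avoids} $\xi$ if none of its coordinates is a hub of $\xi$, and it is then free at $\xi$. For every state, all but $O(n/s)$ elements of $V$ are ordinary boxes avoiding it. Therefore, in forming a tight set with a given state, we may include or exclude a few free boxes at will, and then reach any size $k\in\cK$ with other free boxes. We use this repeatedly.

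\subsection*{Simple functions and tight sets}

In the next two lemmas, $t\approx t'$ means $|t-t'|\leq n^{O(1)}$. The point is that this bound does not depend on the function $g$, whose coefficients may be arbitrarily large.

\begin{lemma}\label{l-rigid}
Let $k\in\cK$, and let $g$ be a QPBF with $|g|\leq1$ on all tight $k$-sets. Then there is a real $\lambda$ such that $g\approx\lambda F$ on all regular $k$-sets.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the products of box variables.} By Lemma \ref{l-chain}(iii), for any four distinct boxes $i,i',j,j'$ some $b\in P$ lies in none of their middle sides. All four are free at $(0,b,0)$. Take four tight $k$-sets that agree outside these boxes and contain one of $i,i'$ and one of $j,j'$. The alternating sum of their values gives
\[
g_{ij}-g_{i'j}-g_{ij'}+g_{i'j'}\approx0 .
\]
We may modify $g$ as long as its values on $k$-sets stay the same. Fix a box $o$, and eliminate $Z_o$ using $\sum_{e\in V}Z_e=k$. With $i'=o$ we get $g_{ij}\approx g_{ij'}$, so all $g_{ij}$ with $i,j\in I\setminus\{o\}$ are $\approx$ one number. Subtract that multiple of the function \eqref{e-Ek}, written in the variables other than $Z_o$; this function vanishes on $k$-sets. Now $g_{ij}\approx0$ for all boxes $i,j$. Hence, on $k$-sets,
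\begin{equation}\label{e-form}
g\approx g_0+\sum_{i\in I}Z_ih_i ,
\end{equation}
where $g_0$ is quadratic and the $h_i$ are affine in the hub variables.

\emph{Step 2: normalizing the $h_i$.} If $i$ and $j$ are free at $\xi$, exchanging them in a tight $k$-set shows that $h_i(\xi)\approx h_j(\xi)$. For each state with at most one hub, choose a box $j$ that is free there, and let $h$ be the affine function that takes the value of $h_j$ at that state.

Given any state $\xi=(a,b,c)$, take an ordinary box $j$ avoiding it. This box is free at $(0,0,0)$, $(a,0,0)$, $(0,b,0)$ and $(0,0,c)$. So $h_j\approx h$ at these states, and therefore at $\xi$. It follows that $h_i(\xi)\approx h(\xi)$ whenever $i$ is free at $\xi$. On $k$-sets, $h\sum_{i\in I}Z_i=h\,(k-\sum_{e\notin I}Z_e)$ is quadratic in the hub variables, and we move it into $g_0$. Thus we may assume in \eqref{e-form} that $h_i(\xi)\approx0$ whenever $i$ is free at $\xi$.

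\emph{Step 3: the $h_i$ are nearly multiples of the $\ell_i$.} The value $h_i(a,b,c)$ is the sum of a function of $a$, a function of $b$ and a function of $c$. Box $i$ is free exactly when
\[
(\alpha_i,\beta_i,\gamma_i)\in\{(0,0,0),\ (1,0,1),\ (0,1,1)\},
\]
and all three patterns occur. Each coordinate takes both values in this list. So if $\alpha_i$ agrees at $a$ and $a'$, there are $b,c$ such that $i$ is free at both $(a,b,c)$ and $(a',b,c)$. Hence the first summand is $\approx$ a function of $\alpha_i$, and likewise for the other two. Thus $h_i\approx t_0+t_1\alpha_i+t_2\beta_i+t_3\gamma_i$ for some reals $t_0,\dots,t_3$. The three patterns give $t_0\approx0$ and $t_1\approx t_2\approx-t_3$. Therefore $h_i\approx\lambda_i\ell_i$ at all states, for some real $\lambda_i$. On regular $k$-sets we obtain
\begin{equation}\label{e-form2}
g\approx g_1+\sum_{i\in I}\lambda_iH_i ,
\end{equation}
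with $g_1$ quadratic in the hub variables.

\emph{Step 4: determining the $\lambda_i$.} Put $\Lambda=\sum_i\lambda_i\alpha_i\beta_i\gamma_i$. Every state belongs to a tight $k$-set, so $g_1\approx\Lambda$ at all states. For $(a,b,c)\in A\times B\times C$, the alternating sum over the eight states in $\{0,a\}\times\{0,b\}\times\{0,c\}$ annihilates the quadratic function $g_1$. Since $\Lambda$ vanishes when the first or the last coordinate is $0$, we get
\[
\Lambda(a,b,c)\approx\Lambda(a,0,c).
\]
Let $\lambda=\Lambda(u,0,v)$. The cases $(u,b,v)$ with $b\in P$, together with Lemma \ref{l-chain}(i) and (ii), give $\lambda_i\approx\lambda w_i$ for the big box and the chain boxes. The cases $(u,b,v)$ with $b\notin P$ give $\lambda_i\approx\lambda$ for the filler boxes. For an ordinary box $i=(a,b,c)$ we get $\lambda_i\approx\lambda_*$. Hence $\lambda_i\approx\lambda w_i$ for all $i$.

By \eqref{e-cover}, $\Lambda\approx\lambda(F_0-\eps Z_uZ_v\zeta)$. At $(u,0,v)$ this says $\lambda\eps\approx0$. So $g_1\approx\lambda F_0$, and \eqref{e-form2} becomes $g\approx\lambda F$.
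\end{proof}

\begin{lemma}\label{l-simple}
If the function $g$ in Lemma \ref{l-rigid} is simple, then $g\approx0$ on all regular $k$-sets.
\end{lemma}

\begin{proof}
Since $|F|=O(n)$ on regular sets, it suffices to show $\lambda\approx0$. For four distinct elements $e,e'\in V$ and $i,j\in I$, put
\[
\Delta g=g_{ei}-g_{e'i}-g_{ej}+g_{e'j}.
\]
This is an alternating sum of values on four regular $k$-sets, so $\Delta g\approx\lambda\Delta F$. Let $\xi$ and $\xi'$ be the states of $\{e\}$ and $\{e'\}$. We always take for $j$ an ordinary box avoiding both. Then
\[
\Delta F=w_i\bigl(\ell_i(\xi)-\ell_i(\xi')\bigr).
\]

\emph{Case 1: $g$ is symmetric in $e$ and $e'$, and at least one of them is a hub.} We claim that at least two boxes $i$ have $\ell_i(\xi)\neq\ell_i(\xi')$. If one of $e,e'$ is a hub outside $Y$, take ordinary boxes that have this hub, but not the other element, as a coordinate. Otherwise $\xi=(0,b,0)$ and $\xi'=(0,b',0)$ with distinct $b,b'\in Y$, and Lemma \ref{l-chain}(iii) provides two chain boxes. One of the two boxes differs from $e$ and $e'$. For it, $|\Delta F|\geq1/4$ and $\Delta g=0$, so $\lambda\approx0$.

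\emph{Case 2: $g$ is symmetric in two boxes $e$ and $e'$.} The states at which a box is free determine that box. Indeed, the states $(0,b,0)$ determine its middle side. For $b$ outside that side, the states $(a,b,0)$ and $(0,b,c)$ determine the other two. Hence at some state exactly one of $e,e'$ is free. Take a tight $k$-set $S$ with this state that contains exactly one of them. Exchanging them gives a set $S'$ that has the same state and is not tight. By \eqref{e-F}, $F(S')-F(S)\geq1/4$, while $g(S')=g(S)$. So $\lambda\approx0$.

\emph{Case 3: $g=ff'$ with $f$ and $f'$ affine.} In terms of their linear coefficients,
\[
\Delta g=(f_e-f_{e'})(f'_i-f'_j)+(f'_e-f'_{e'})(f_i-f_j).
\]
Let $e$ run through three hubs of $A$, and let $i$ run through three ordinary boxes with these first coordinates. Fix ordinary boxes $e'$ and $j$ with a different first coordinate. The $3\times3$ matrix $(\Delta g)$ has rank at most $2$, and $(\Delta F)$ is $w_*$ times the identity. Applying both to a unit vector in the kernel of $(\Delta g)$ gives $\lambda\approx0$.
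\end{proof}

We now show that a very small mass on tight sets lets the model of $\hU$ absorb errors of size $\eps$. Both \eqref{e-H} and \eqref{e-model} are homogeneous, so we postpone scaling the inputs to probabilities.

\begin{lemma}\label{l-absorb}
There is a rational vector $\pi\geq0$, supported on tight sets and with $\pi(1)=3\eta$, that has the following property. Let $\mu,\nu\in\RR^\gO_+$ be supported on regular sets, and let their moments differ by at most $\eps$. If the input consists of the moments of $\mu+\pi$, then the model of $\hU$ has a solution of value $\nu(1)+o(1)$.
\end{lemma}

\begin{proof}
For $k\in\cK$, consider the vectors $([Q\subseteq S])_{Q\in\gO^2}$ of the tight $k$-sets. As in Auerbach's lemma, choose among them a basis of their span with maximum volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. Let $\pi_k$ be the uniform distribution on the sets of the basis, and put $\pi=\eta\sum_{k\in\cK}\pi_k$.

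On $\gO^k$, every QPBF is a linear function of the above vectors. So if $g\geq0$ on $\gO^k$, then $0\leq g\leq n^2\pi_k(g)$ on tight $k$-sets. If $g$ is also simple, then Lemma \ref{l-simple}, applied to multiples of $g$, yields
\begin{equation}\label{e-dom}
|g|\leq n^{O(1)}\pi_k(g)\quad\text{on regular $k$-sets}.
\end{equation}

Next we construct a signed vector $\sigma$, supported on regular sets with sizes in $\cK$, that has the moments of $\mu-\nu$ and satisfies $\|\sigma\|_1\leq n^{O(1)}\eps$. First give each pair its required moment as weight; irregular pairs get zero. Then choose weights on the singletons to correct their moments. The total absolute weight is $O(n^2\eps)$. For each of these singletons and pairs $Q$, consider the uniform distribution on the $k$-sets obtained by adding boxes to $Q$. Its moments are polynomials in $k$ of degree at most two, and for $k=|Q|$ it is $\delta_Q$. By Lagrange interpolation we can replace $\delta_Q$ by a combination of the three distributions with $k\in\cK$, with coefficients $O(n^2)$, without changing the moments. This gives $\sigma$.

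Let $\by=L(\nu+\pi+\sigma)$. It satisfies the equations of \eqref{e-model}, and its value is $\nu(1)+o(1)$. For $k\notin\cK$, the block $\by^k$ comes from a nonnegative vector. For $k\in\cK$ and a simple $g$ that is nonnegative on $\gO^k$, inequality \eqref{e-dom} gives
\[
\langle g,\by^k\rangle\geq\bigl(\eta-n^{O(1)}\eps\bigr)\pi_k(g)\geq0 .
\]
Hence $\by\in\hU$.
\end{proof}

\subsection*{The inputs}

There are $n-O(n/s)$ ordinary boxes with no coordinate in $P\cup\{u,v\}$. Choose disjoint sets $W$ and $T$ of such boxes, with $|W|=s$ and with $N=|T|=n-O(n/s)$ odd. All subsets of $T\cup W$ are tight. Let $D(S)=1$ if $S$ meets $B\cup\{u,v\}$, and $D(S)=0$ otherwise.

The next lemma shows that, at the price of an error $\eps$, mass can be moved from sets with $D=1$ to the set $W$. The lemma after it shows that an exact solution cannot gain anything in this way.

\begin{lemma}\label{l-trade}
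There are rational vectors $\rho^+,\rho^-\geq0$ of total mass $O(1)$ such that every moment of $\delta_W+\rho^+-\rho^-$ is $0$ or $\eps$. Every set $S$ in their supports is tight and satisfies
\begin{equation}\label{e-supp}
D(S)=1,\qquad S\cap(T\cup W)=W,\qquad v\in S\ \text{ or }\ S\subseteq W\cup B\cup\{u\}.
\end{equation}
\end{lemma}

\begin{proof}
For $a\in\{0,u\}$ and $b\in P\cup\{0\}$, let $S(a,b,0)$ consist of $W$ and the hubs of the state $(a,b,0)$. We obtain $S(a,b,v)$ from it by adding $v$, all ordinary boxes with last coordinate $v$, and all non-ordinary boxes whose middle side does not contain $b$.

These sets are tight. The boxes of $W$ are free at all these states. Every other box that is present has $\gamma_i=1$ and $\alpha_i\beta_i=0$, so $\ell_i\leq0$. Every absent box has $\gamma_i=0$ or $\beta_i=1$, so $\ell_i\geq0$. Moreover, all these sets satisfy \eqref{e-supp}, except for $S(0,0,0)=W$.

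With $\theta$ from Lemma \ref{l-chain}(iv), put
\[
\rho=\sum_b\theta_b\bigl(\delta_{S(0,b,0)}-\delta_{S(u,b,0)}-\delta_{S(0,b,v)}+\delta_{S(u,b,v)}\bigr).
\]
Since $S(u,b,c)=S(0,b,c)\cup\{u\}$, the moments of $\rho$ vanish except at pairs $\{u,e\}$. The moment at such a pair is the sum of $\theta_b$ over all $b$ with $e\in S(0,b,v)\setminus S(0,b,0)$. The set of these $b$ is empty, or all of $P\cup\{0\}$, or the complement of a member of $\cF$. So the moment is $0$ or $\eps$. The coefficient of $\delta_W$ is $\theta_0=1$, and we let $\rho^+$ and $\rho^-$ be the positive and negative parts of $\rho-\delta_W$.
\end{proof}

We write $t=\sum_{e\in T}Z_e$ and $m=\sum_{e\in W}Z_e$.

\begin{lemma}\label{l-lock}
Let $\mu^0\geq0$ be supported on subsets of $T\cup W$, and let $\mu=\mu^0+\kappa\rho^-$ with $0\leq\kappa=o(1)$. Suppose that $\bx\geq0$ has the moments of $\mu+\pi$, and let $\bx^0$ be its restriction to the subsets of $T\cup W$. Then
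\[
\bx(1)=\bx^0(1)+o(1)\qquad\text{and}\qquad \bx^0(G)\leq\mu^0(G)+o(1)
\]
for every QPBF $G$ in the variables of $T\cup W$ with $|G|\leq n^{O(1)}$ and $G(\emptyset)=0\leq G(W)$.
\end{lemma}

\begin{proof}
Irregular pairs have moment zero, so $\bx$ is supported on regular sets. On these sets $D=1-(1-Z_u)(1-Z_v)\zeta$. Thus $D+Z_uZ_v\zeta$ agrees there with a QPBF $D'$ satisfying $D'(\emptyset)=0$. By \eqref{e-F}, we have $D\geq D'-F/\eps$ on regular sets, with equality on tight sets. As $\mu+\pi$ is supported on tight sets,
\begin{equation}\label{e-D}
\bx(D)\geq\bx(D'-F/\eps)=(\mu+\pi)(D)\geq\mu(D).
\end{equation}

Put $D^+=\sum_{e\in B\cup\{u,v\}}Z_e$ and
\[
J=D^+\,(t+s-m)+(1-Z_v)\sum_{e\notin T\cup W\cup B\cup\{u,v\}}Z_e .
\]
This QPBF takes nonnegative integer values. It vanishes at $\emptyset$ and, by \eqref{e-supp}, on the support of $\mu$. So the sets with $J\neq0$ have total $\bx$-mass at most $\bx(J)=\pi(J)\leq n^{O(1)}\eta$. A set with $J=0$ either is a subset of $T\cup W$, or has $D=1$ and meets $T\cup W$ exactly in $W$. Therefore, up to additive errors $n^{O(1)}\eta=o(1)$,
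\begin{gather*}
\bx(1)-\bx^0(1)=\bx(D)\leq\bx(D^+)=\mu(D^+)=O(\kappa),\\
\bx^0(G)=\bx(G)-G(W)\,\bx(D)\leq\mu(G)-G(W)\,\mu(D)=\mu^0(G).
\end{gather*}
The last inequality uses \eqref{e-D} and $G(W)\geq0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t-gap}
For every sufficiently large $n$ there are two feasible rational inputs on $n$ events such that
\begin{enumerate}
\item[(a)] for the first, $LB(H)\geq1-o(1)$ and $LB(\hU)\leq(4+o(1))/n$;
\item[(b)] for the second, $UB(H)\leq(4+o(1))/n$ and $UB(\hU)\geq1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $N'=(N+1)/2$ and $\tau=2N/N'=4-o(1)$. Let $\iota=\sum_{e\in T}\delta_{\{e\}}$. For $R\subseteq W$, let $\psi_R$ be the uniform distribution on the sets $S\cup R$ with $S\subseteq T$ and $|S|=N'$. Both $\iota+\delta_T$ and $\tau\psi_\emptyset$ have moment $2$ at the elements of $T$ and moment $1$ at the pairs in $T$. This is the classical extremal pair for Lemma \ref{l-LN}. We mark it with elements of $W$, in two ways.

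For (a), let $\kappa=(\tau/2-1)/s$ and
\[
\mu^0=\iota+\frac1s\sum_{e\in W}\delta_{T\cup\{e\}},\qquad
\nu^0=\frac1s\sum_{e\in W}\psi_{\{e\}}+\kappa\psi_W+(\tau-1-\kappa)\psi_\emptyset .
\]
For (b), let $\kappa=1/\binom s2$ and
\[
\mu^0=\frac\tau s\sum_{e\in W}\psi_{\{e\}},\qquad
\nu^0=\iota+\kappa\sum_{R\subseteq W,\ |R|=2}\delta_{T\cup R}+\Bigl(\frac{\tau-2}s+\kappa\Bigr)\sum_{e\in W}\delta_{\{e\}} .
\]
In both cases $\nu^0$ and $\mu^0+\kappa\delta_W$ have the same moments, namely:
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & element of $T$ & pair in $T$ & mixed pair & element of $W$ & pair in $W$\\
\midrule
(a) & $2$ & $1$ & $1/s$ & $1/s+\kappa$ & $\kappa$\\
(b) & $2$ & $1$ & $2/s$ & $\tau/s+\kappa$ & $\kappa$\\
\bottomrule
\end{tabular}
\end{center}
By Lemma \ref{l-trade}, the moments of $\mu=\mu^0+\kappa\rho^-$ and $\nu=\nu^0+\kappa\rho^+$ differ by at most $\eps$. Take the moments of $\mu+\pi$ as input. Lemma \ref{l-absorb} gives a solution of the model of $\hU$ whose value is $4+o(1)$ in case (a), and at least $N$ in case (b).

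Let $\bx$ be any solution of $H$ for this input. In case (a), apply Lemma \ref{l-lock} to $G=(t-Nm-1)^2-1$. We have $G\geq-1$ and $\mu^0(G)=-N$, so
\[
\bx(1)\geq\bx^0(1)\geq-\bx^0(G)\geq N-o(1).
\]
In case (b), apply it to $G=m+(t-N'm)^2$. We have $G\geq1$ on the nonempty subsets of $T\cup W$, and $\mu^0(G)=\tau$. So
\[
\bx(1)\leq\bx^0(G)+o(1)\leq4+o(1).
\]

Finally, divide the inputs by $n$. Since $(\mu+\pi)(1)\leq N+2\leq n$, the vector $(\mu+\pi)/n$ becomes a probability distribution when the remaining mass is put on the empty set. So the scaled inputs are feasible, and the claims follow from $N/n\to1$.
\end{proof}

\begin{corollary}\label{c-threshold}
Over the nonzero feasible inputs on $n$ events, each of the ratios $LB(H)/LB(U_d)$ and $UB(U_d)/UB(H)$ has supremum
\[
\begin{cases}
(1+o(1))\,n/4 & \text{if } 2\leq d\leq n-2 \text{ (uniformly in $d$)},\\
1 & \text{if } d\geq n-1 .
\end{cases}
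\]
In particular, for large $n$ we have $L(\RR^\gO_+)=U_d$ if and only if $d\geq n-1$.
\end{corollary}

\begin{proof}
For $2\leq d\leq n-2$ we have $\hU\subseteq U_d\subseteq U_2$, so Theorem \ref{t-gap} and Lemma \ref{l-LN} give matching estimates. For $d\geq n-1$, apply Theorem \ref{t-enough}.
\end{proof}

\section{Conclusions}

Exactly one variable can be saved in the description given by Boros and Lee, once $n$ is large. If a second variable is removed, the worst-case guarantee falls to that of the binomial moment problem. In particular, Corollary \ref{c-threshold} determines the asymptotic worst-case ratio of the model of \cite{YAT} and of the model $QPB^-$ of \cite{BL}.

\begin{remark}
Our inputs are highly structured and involve probabilities that are exponentially small in $n^{1/5}$. They do not conflict with the good performance on random inputs reported in \cite{BL}.
\end{remark}

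\begin{remark}
We have not determined the least $n$ from which $n-1$ variables are necessary. We also leave open whether Theorem \ref{t-gap} has an analogue when the intersections of three or more events are given.
\end{remark}

\appendix
\section*{Appendix: The conjecture of Yang, Alajaji, and Takahara}

As reported in \cite[Remark 1]{BL}, it was conjectured in \cite{YAT} that the model of $U_3$ is exact for $n\leq7$. That remark confirms the conjecture for $n\leq5$ and states that it fails for $n=6,7$, and numerical examples are given for $n=6$. The next theorem shows that the values reported for those examples cannot be correct. It also gives a counterexample for $n=7$ that can be checked by hand.

We use the following known fact \cite{BCH,BL}. Put $Z_0=0$ and $d_{ij}=(Z_i-Z_j)^2$. Then $U_3$ is defined by the functions
\begin{equation}\label{e-tri}
d_{ij}+d_{jl}-d_{il}\qquad\text{and}\qquad 2-d_{ij}-d_{jl}-d_{il},
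\end{equation}
for distinct $i,j,l\in V\cup\{0\}$.

\begin{theorem}
If $n\leq6$, then $L(\RR^\gO_+)=U_3$. If $n\geq7$, then $LB(U_3)<LB(H)$ for some feasible input.
\end{theorem}

\begin{proof}
Let $n\leq6$ and $\by\in U_3$. For $k=2$, a nonnegative preimage of $\by^k$ is $x_Q=y^2_Q$. For $k\geq n-2$, put $\bar y_Q=\langle\prod_{i\in Q}(1-Z_i),\by^k\rangle\geq0$. Equations \eqref{e-rel} say that $\by^k$ annihilates the product of $k-\sum_iZ_i$ with any affine function. So the numbers $\bar y_Q$ satisfy \eqref{e-rel} with $n-k$ in place of $k$. Being nonnegative, they vanish for $|Q|>n-k$ and are determined by their values for $|Q|=n-k$. Hence $x_{V\setminus Q}=\bar y_Q$, $|Q|=n-k$, is a nonnegative preimage.

Only $n=6$, $k=3$ remains. The facets of this cone were enumerated by computer in \cite{DDG}, and the following direct argument agrees with that list. Let the QPBF $g$ be nonnegative on $\gO^3$. On $\gO^3$, the function $f(S)=g(S)-g(V\setminus S)$ has the form $\sum_{i\in S}f_i$ with $\sum_{i\in V}f_i=0$, and
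\[
g(S)=\min\{g(S),g(V\setminus S)\}+\max\{f(S),0\}.
\]
The first term is a nonnegative combination of indicators of complementary pairs of triples. These indicators are the QPBFs $Z_iZ_jZ_l+(1-Z_i)(1-Z_j)(1-Z_l)$.

The second term is linear in $f$ on each of the pointed cones into which the ten hyperplanes $f(S)=0$ cut the five-dimensional space of all $f$. So we may assume that $f$ lies on four independent hyperplanes. After complementing triples and renaming, two of them are given by $\{1,3,4\}$ and $\{2,3,4\}$. Then
\[
f=(2a,\ 2a,\ -a+b,\ -a-b,\ -a+c,\ -a-c).
\]
Each of the other eight hyperplanes says that two of $3a,b,c$ are equal or opposite. Hence two of these numbers vanish, or all three have the same absolute value. Thus $f$ is a multiple of a permutation of $(1,-1,0,0,0,0)$ or of $(2,2,-1,-1,-1,-1)$. On $\gO^3$, the function $\max\{f,0\}$ is then a nonnegative multiple of $Z_i(1-Z_j)$, $Z_iZ_j$ or $(1-Z_i)(1-Z_j)$. Since $\cC_3$ has full dimension, $\langle g,\by^3\rangle$ depends only on the values of $g$ on $\gO^3$. So $\langle g,\by^3\rangle\geq0$ for all such $g$, and $\by^3\in\cC_3$.

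Now let $n=7$, and arrange $1,\dots,5$ on a cycle. Give probability $1/8$ to each of the five sets of three consecutive elements of the cycle, and to each of $V$, $\{6\}$ and $\{7\}$. Then $8p_{\{i\}}$ is $4$ on the cycle and $2$ for $i=6,7$. For pairs, $8p_Q$ is $3$ on the edges of the cycle, $2$ on its chords, and $1$ otherwise.

Put $y^4_Q=p_Q$ for $Q\in\gO^2$, and let all other blocks be zero. Equations \eqref{e-rel} give $y^4_{\{i\}}=p_{\{i\}}$ and $y^4_\emptyset=6/8$. Each number $8\langle d_{ij},\by^4\rangle$ is $2$ or $4$, so all inequalities from \eqref{e-tri} hold. Hence $LB(U_3)\leq3/4$.

On the other hand, every solution $\bx$ of $H$ satisfies
\[
\sum_{S\in\gO}x_S(|S|-4)^2=16\bigl(\bx(1)-3/4\bigr).
\]
If $\bx(1)\leq3/4$, then $\bx(1)=3/4$ and $\bx$ is supported on $\gO^4$. A $4$-set meets the cycle in a nonempty proper subset. So the function $g=\sum_{i=1}^5Z_i(1-Z_{i+1})$, with indices taken along the cycle, is at least $1$ on $\gO^4$. This is a form of the cycle inequality of \cite{CRS}. But $\bx(g)=5/8<3/4$, a contradiction. Thus $LB(H)>3/4$.

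For $n>7$, add events of probability zero. In \eqref{e-tri} they act as copies of the index $0$, so the same solution remains feasible.
\end{proof}

\end{document}
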